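\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\cp}{\mathrm{cap}}
\newcommand{\bn}{\mathrm{bn}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Modal Satisfiability on Arbitrary Formula Skeletons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We ask how the tree formed by the modal operators of a formula, its
skeleton, determines the cost of deciding satisfiability in the logic K. To
every skeleton $T$ and every number $v\ge 64$ of available variables we
attach one parameter, the bundle number $\mu$. We give an algorithm that
runs in time $2^{O(\mu^{1+12/v}\log\mu)}n^{O(1)}$ on inputs of size $n$.
Conversely, on \emph{every single skeleton} we encode 3-SAT instances with
$\Omega(\mu^{1-26/v})$ clauses, by a non-uniform polynomial reduction. Under
the non-uniform Exponential Time Hypothesis, the exponent of our algorithm is
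therefore optimal on every class of skeletons, up to a power $1+O(1/v)$ and
logarithmic terms. The class need not have any closure property.
\end{abstract}

\section{Introduction}

The subject of this paper is satisfiability in the basic modal logic K, and
the question of which features of a formula's modal structure make it hard.
The problem is PSPACE-complete \cite{Lad}, and it stays so with one
propositional variable \cite{Hal} or none \cite{CR}. A bound on the number
$v$ of variables therefore has to be combined with some other restriction.

Achilleos, Lampis and Mitsou \cite{ALM} began the search for such
restrictions within parameterized complexity. Halpern \cite{Hal} had shown
that bounding $v$ and the modality depth gives linear time. They proved that
the dependence on the depth is a tower of exponentials unless P=NP. They also
introduced diamond dimension and modal width, for which the dependence is
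doubly and singly exponential. The journal version of their paper adds lower
bounds for these two measures under the Exponential Time Hypothesis (ETH).
Praveen \cite{Pra} combined modality depth with the treewidth of an incidence
graph, and another line of work restricts the connectives \cite{HSS,BCGM}.
The authors of \cite{ALM} point out that their measures are incomparable and
that their results do not single out a best one. They propose to chart the
complexity of the problem as has been done for graph widths.

The known lower bounds for these measures concern the worst formulae with a
given parameter value. They leave open whether some other measure does far
better on a particular family of formulae. For constraint satisfaction the
corresponding question has an answer. Grohe \cite{Gro} characterized the
tractable structural restrictions of bounded arity. Marx \cite{Marx} then
showed that, under the ETH, treewidth gives the right exponent up to a
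logarithmic factor on every recursively enumerable class of constraint graphs
of unbounded treewidth. We prove a theorem of the latter kind for modal
logic.

\medskip\noindent\textit{\textbf{Our contribution}}
The skeleton of a formula is the tree that records how its modal operators
are nested. Fixing it leaves the propositional part free. For a skeleton $T$
and $v$ variables we define the \emph{bundle number} $\mu=\bn_v(T)$.
Informally, it counts the independent bits that disjoint branches of $T$ can
carry to a common level. For all $T$ and all $v\ge64$ we prove the following.

\begin{itemize}
\item A single algorithm decides satisfiability of formulae of size $n$ on
$T$ in time $2^{O(\mu^{1+12/v}\log\mu)}n^{O(1)}$ (Theorem~\ref{thm:upper}).
\item 3-SAT with $\Omega(\mu^{1-26/v})$ clauses reduces to satisfiability on
the same $T$ with the same $v$. The reduction takes polynomial time, given
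advice that depends only on $T$ and $v$ (Theorem~\ref{thm:lower}).
\end{itemize}

Assume the non-uniform ETH, and suppose that some measure $\kappa$ of $T$ and
$v$ gives running time $2^{\kappa}n^{O(1)}$ on some class of skeletons. Then
on that class our algorithm runs in time $2^{O(K^{1+64/v}\log K)}$, where
$K=\kappa+\log n$ (Corollary~\ref{cor:best}). In this sense no measure of the
skeleton is substantially better than the bundle number. Under the same
assumption we characterize the classes that are solvable in quasi-polynomial
time. When $v\ge\log|T|$ as well, the two exponents become $O(\mu\log\mu)$
and $\Omega(\mu)$, a gap of the same size as in Marx's theorem.

There are two main ingredients. The first concerns the \emph{capacity} of a
subtree, which is the number of independent propositions it can simulate.
Capacity may grow as a tower, so a small error in estimating it near the
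leaves is fatal higher up. We avoid estimating it. We prove instead that,
after redundant branches are deleted, only $R^{6/v}$ trees have capacity at
most $R$. Both bounds rest on this count. The second ingredient is an
analysis of a tableau with caching. It shows that the tableau visits few
configurations unless the skeleton contains a large bundle.

The optimality statement concerns restrictions on the skeleton alone. Diamond
dimension also depends on the connectives, and modal width also exploits
equal subformulae in different branches. We do not claim to dominate these
two measures formula by formula. With fewer than 64 variables the algorithm
applies with $v=64$, but we prove no matching lower bound.

\medskip\noindent\textit{\textbf{Notation}}
Throughout, the variables are $p_1,\dots,p_v$ with $v\ge64$, and $\eps=6/v$.
Logarithms are binary. The constants hidden in $O$ and $\Omega$ do not depend
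on $v$ or $T$. We read $\Box$ as $\neg\Diamond\neg$. A \emph{state} always
comes with its Kripke structure. Using disjoint unions, we can form a new
state with any valuation and any given states as its successors. We identify
a valuation with the conjunction of its $v$ literals. The $d$-type of a state
is the set of formulae of modality depth at most $d$ that it satisfies. There
are at most $f_v(d)$ such types, where $f_v(0)=2^v$ and
$f_v(d+1)=2^{v+f_v(d)}$ \cite{ALM}.

A \emph{skeleton} is a finite unordered rooted tree. The level of a node is
its distance from the root, and $T_a$ is the full subtree at $a$. A node
counts as its own ancestor and descendant. An \emph{antichain} is a set of
nodes none of which is an ancestor of another. A \emph{subskeleton} is a
subtree that contains the root.

A \emph{formula on $T$} labels each node $a$ with a propositional formula
$B_a$ in $p_1,\dots,p_v$ and one further letter for each child $b$ of $a$.
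Substituting $\Diamond\phi_b$ for these letters gives $\phi_a$, and the
formula represented is that of the root. A label may ignore a child or
mention it several times. Every ordinary modal formula is a formula on the
tree consisting of a root and its modal operators. The input size $n$ is $v$
plus the total size of the labels, so $n\ge|T|+v$. We write $F(T)$ for the
finite set of formulae on $T$ up to equivalence.

\section{Modal Capacity}\label{sec:cap}

We begin by measuring how much a subtree can express. The aim of this section
is to show that subtrees of small capacity can be tabulated together, while
subtrees of large capacity have many formulae in common.

\begin{definition}
Formulae $\chi_1,\dots,\chi_k$ are \emph{separated} if there are states
$w_1,\dots,w_k$, their \emph{witnesses}, such that $w_s\models\chi_t$ exactly
when $s=t$. The \emph{capacity} $\cp(S)$ of a skeleton $S$ is the largest
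size of a separated family in $F(S)$. For a node $a$ of $T$ we write $\cp(a)$
for $\cp(T_a)$.
\end{definition}

If the $\chi_s$ are separated, the formulae $\Diamond\chi_s$ can take any
combination of truth values, so they behave like fresh variables.

A \emph{cell} on $S$ is a conjunction of a valuation and, for each child $b$
of the root, a formula $\Diamond\chi_b$ or $\neg\Diamond\chi_b$ with
$\chi_b\in F(S_b)$. The number of ways to form a cell is
\[ c(S)=2^v\prod_b 2|F(S_b)|. \]
A skeleton is \emph{reduced} if, for every $S'$, no node has more than
$c(S')$ children whose subtrees are isomorphic to $S'$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] A single node has capacity $2^v$. If $b$ is a child of $a$, then
$\cp(a)\ge2^v\cp(b)$.
\item[(b)] Fix formulae for the children of the root of $S$. At most $\cp(S)$
of the cells built from them are satisfiable, and every root label yields a
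disjunction of such cells. Moreover, $S$ carries $\cp(S)$ separated cells.
\item[(c)] If a node has more than $c(S')$ children with subtree $S'$, then
deleting one of these subtrees does not change $F(S)$. Hence every $S$ has a
reduced subskeleton $S^-$ with $F(S^-)=F(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The valuations are separated, and there are only $2^v$ $0$-types. If the
$\chi_s$ are separated, so are the formulae $\alpha\land\Diamond\chi_s$,
where $\alpha$ ranges over the valuations. The witness has valuation $\alpha$
and the single successor $w_s$.

(b) These cells are mutually exclusive, so the satisfiable ones are
separated. Each member of a separated family can be replaced by the cell in
its disjunction that holds at its witness.

(c) Put all the cells on $S'$ on $c(S')$ of these children. For every
$\chi\in F(S')$, the formula $\Diamond\chi$ is a disjunction of their
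diamonds, so the other copies are not needed. To obtain $S^-$, perform such
deletions from the leaves upwards. \qed
\end{proof}

The next lemma is the heart of the paper. Its proof writes the description of
a reduced skeleton into formulae on that same skeleton, with many bits to
spare. The use of nested sets of diamonds as codes comes from \cite{ALM},
where it parallels the encodings of Frick and Grohe \cite{FG}. Making sets
incomparable by recording their size is the idea behind Berger's codes
\cite{Ber}.

\begin{lemma}\label{lem:count}
Let $R\ge1$. Up to isomorphism, at most $R^\eps$ reduced skeletons have
capacity at most $R$. Each of them satisfies $\log c(S)\le6R^\eps\log R$.
\end{lemma}

\begin{proof}
Put $u=\lfloor v/2\rfloor$. Let $S$ be reduced. Let $S_1,\dots,S_q$ be the
isomorphism types of the subtrees at the children of its root, let
$n_1,\dots,n_q$ be their multiplicities, and let
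$\ell_j=\lfloor\log n_j\rfloor$. Define recursively
\begin{align*}
h_0(S)&=v-2+\sum_{j=1}^q\bigl(h(S_j)-4+u\ell_j\bigr),\\
h(S)&=\max\Bigl(\{h_0(S)\}\cup
 \bigl\{\lfloor\tfrac14\log|F(S_j)|\rfloor : 1\le j\le q\bigr\}\Bigr),
\end{align*}
and put $z(S)=2^{h(S)}$. Then $h(S)\ge v-2\ge62$ and $h(S)>h(S_j)$. The lemma
follows from three claims.

\medskip\noindent\emph{Claim 1. At most $R^\eps$ reduced skeletons have
$z(S)\le R$.}

Let $Z_d$ be the sum of $z(S)^{-\eps}$ over the reduced skeletons of height
less than $d$, so that $Z_0=0$. It suffices to show $Z_d\le1$ for all $d$. A
skeleton is determined by the multiplicities of the subtrees at the children
of its root, and $h\ge h_0$. Therefore
\[
Z_{d+1}\le2^{-\eps(v-2)}\prod_{S'}\Bigl(1+z(S')^{-\eps}\,2^{4\eps}
 \sum_{m\ge1}2^{-\eps u\lfloor\log m\rfloor}\Bigr),
\]
where $S'$ ranges over the reduced skeletons of height less than $d$. Since
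$\eps u\ge2$, the inner sum is at most $\sum_{\ell\ge0}2^\ell4^{-\ell}=2$.
Also $2^{4\eps}\le3/2$ and $\eps(v-2)\ge5$. By induction,
$Z_{d+1}\le e^{3Z_d}/32\le e^3/32<1$.

\medskip\noindent\emph{Claim 2. With $h=h(S)$ and $z=z(S)$, we have
$\log c(S)\le6hz^\eps\le z^{1/4}$.}

The root has $\sum_jn_j\le\prod_j2^{1+\ell_j}\le z^\eps$ children, because
$\eps(h(S_j)-4)\ge1$ and $\eps u\ge1$. Furthermore $\log|F(S_j)|<4h+4$ and
$v\le h+2$. Thus
\[ \log c(S)\le h+2+(4h+5)z^\eps\le6hz^\eps. \]
The second inequality of the claim holds because $\eps\le3/32$ and
$6h\le2^{5h/32}$ for $h\ge62$.

\medskip\noindent\emph{Claim 3. Every reduced $S^*$ has
$\cp(S^*)\ge z(S^*)$.}

Let $d$ be the height of $S^*$. We go through the isomorphism types $S$ of
its full subtrees in order of nondecreasing $h$. For each we construct a set
$N(S)\subseteq F(S)$ of $z(S)$ \emph{names}, together with witnesses. We
maintain that these sets are disjoint and that their union is separated.
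There are two kinds of names. Names and witnesses of the first kind make
$p_1$ true and those of the second kind make it false, so separation only has
to be checked within each kind.

\smallskip\noindent\emph{Case $h(S)>h_0(S)$.}
Write $z=z(S)$. Some $S_j$ has $|F(S_j)|\ge z^4$. A formula is determined by
the two formulae obtained by fixing $p_1$ in its root label. So there are at
least $z^2$ inequivalent formulae $\chi$ on $S_j$ whose root label does not
mention $p_1$. Each gives a candidate name
\[ p_1\land\Box(p_1\leftrightarrow\chi). \]
Its witness makes $p_1$ true and has one successor of each $d$-type that
contains $p_1\leftrightarrow\chi$.

Suppose the witness for $\chi'$ satisfies the candidate for $\chi$, where the
two may come from different skeletons. Then $p_1\leftrightarrow\chi'$ implies
$p_1\leftrightarrow\chi$. Given any state, we can pass to a new state with
the same successors and either value of $p_1$ without affecting $\chi$ or
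$\chi'$. Hence $\chi'$ implies $\chi$ and $\neg\chi'$ implies $\neg\chi$, and
the two candidates coincide. By Claim~1, at most $(z^\eps-1)z\le z^2-z$ names
have been used so far. We let $N(S)$ consist of $z$ unused candidates.

\smallskip\noindent\emph{Case $h(S)=h_0(S)$.}
We need some structure on each completed set $N(S')$, fixed once and for all.
Write $z'=z(S')$. Choose disjoint subsets $G,H_0,H_1,\dots$ of $N(S')$ with
\[ |G|=|H_0|=z'/4,\qquad |H_s|=\lfloor z'/(4s^2)\rfloor\quad(s\ge1). \]
This is possible as $\sum s^{-2}<2$. For $1\le m\le c(S')$ and
$\ell=\lfloor\log m\rfloor$, choose a family $\mathcal G_m$ of
$2^{(u+2)\ell}$ subsets of $G$ of size $\ell$, with no set in two families.
For $m=1$ the family is $\{\emptyset\}$. Each $\ell\ge1$ arises from at most
$2^\ell$ values of $m$, and $\ell\le(z')^{1/4}$ by Claim~2. So there are
enough subsets:
\[
\binom{z'/4}{\ell}\ge\bigl((z')^{3/4}/4\bigr)^\ell\ge2^{(u+3)\ell}.
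\]

The names for $S$ have the form
\[ \alpha\land\bigwedge_{\nu\in X}\Diamond\nu. \]
Here $\alpha$ is a valuation in which $p_1$ is false, and in which $p_2$ is
true exactly if $S$ is a single node. The witness has valuation $\alpha$, and
its successors are the witnesses of the names in $X$. For a single node we
take $X=\emptyset$ and get $2^{v-2}=z(S)$ names.

Otherwise write $z_j=z(S_j)$, assume that $z_1$ is the largest of these, and
put $s=\sum_j(1+\ell_j)$. To form $X$, take from each $N(S_j)$ the members of
one set in $\mathcal G_{n_j}$ and one more name. That name comes from $H_s$
if $j=1$, and from $H_0$ if $j>1$. Then $|X|=s$. The result is a formula on
$S$ because $1+\ell_j\le n_j$.

Claims 1 and 2 give $q\le z_1^{1/8}$ and $1+\ell_j\le2z_1^{1/4}$, so
$4s^2\le16z_1^{3/4}\le z_1$. The set $H_s$ of $S_1$ therefore has at least
$z_1/(8s^2)\ge4^{-s}z_1/4$ elements. The number of pairs $(\alpha,X)$ is at
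least
\[
2^{v-2}\,4^{-s}\prod_j\frac{z_j}{4}\,2^{(u+2)\ell_j}=2^{h_0(S)},
\]
and we keep $z(S)$ of them. The set $X$ determines the types $S_j$ and the
numbers $n_j$, and hence $S$. So none of these pairs has been used before.

Suppose the witness of $(\alpha',X')$ satisfies the name of $(\alpha,X)$. The
earlier names are separated, so $\alpha=\alpha'$ and $X\subseteq X'$. By the
value of $p_2$, either both sets are empty or neither is. In the second case
each contains exactly one name from a set $H_s$ with $s\ge1$, and this index
$s$ is its size. Hence $|X|=|X'|$ and $X=X'$. This proves separation and
completes the construction. \qed
\end{proof}

We draw three consequences. For integers $R\ge0$ put
$g(R)=R^{1+2\eps}\log(R+1)$.

\begin{lemma}\label{lem:vectors}
Consider any collection of formulae $\chi$, each on some skeleton of capacity
at most $R$. As the state varies, the vector of truth values of the formulae
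$\Diamond\chi$ takes at most $2^{7g(R)}$ values. The same holds for the
formulae $\chi$ themselves.
\end{lemma}

\begin{proof}
If $R<2^v$ the collection is empty. Otherwise fix a reduced $S$ of capacity
at most $R$, and fix a state. Let $U$ be the disjunction of all cells
$\theta$ on $S$ for which $\Diamond\theta$ is false there. For $\chi\in F(S)$,
the formula $\Diamond\chi$ is false exactly when $\chi$ implies $U$. A
minimal set of cells whose disjunction is equivalent to $U$ is separated, so
it has at most $R$ members. This leaves at most $(c(S)+1)^R$ possibilities
for $U$. Now multiply over all $S$ and apply Lemma~\ref{lem:count}. For the
last statement, consider states with exactly one successor. \qed
\end{proof}

\begin{lemma}\label{lem:compute}
Given $T$, $v$ and $R$, the nodes of capacity at most $R$ can be found in
time $2^{O(g(R))}(|T|+v)^{O(1)}$.
\end{lemma}

\begin{proof}
Call these nodes \emph{light}. If $R<2^v$ there are none. Otherwise we work
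upwards, level by level. For each light node $b$ we keep $T_b^-$ and a list
of the members of $F(T_b)$. For each level we keep the table of realizable
truth vectors of all formulae listed on it. The realizable vectors of their
diamonds are the coordinatewise disjunctions of sets of rows of this table,
including the empty set. We generate them by adding one row at a time.
Lemma~\ref{lem:vectors} bounds both tables. Together with the $2^v\le R$
valuations, they give exact truth tables for formulae one level higher.

A node with a child that is not light is not light. For any other node $a$ we
compute $S=T_a^-$ and $c(S)$. If $c(S)$ exceeds the bound of
Lemma~\ref{lem:count}, then $a$ is not light. Otherwise we test every set of
$R+1$ cells on $S$ for separation. There are $2^{O(g(R))}$ such sets. If none
is separated, then $a$ is light. In that case Lemma~\ref{lem:basic}(b) gives
at most $c(S)2^R$ candidates for the members of $F(S)$, and we remove
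duplicates by comparing truth tables. \qed
\end{proof}

\begin{lemma}\label{lem:common}
For every integer $R\ge1$ there is a list of at most $R^{13/v}$ separated
families, each of size $R$, with the following property. Every skeleton of
capacity at least $R$ carries all the formulae of one of these families,
using labels in disjunctive normal form with at most $R$ terms.
\end{lemma}

\begin{proof}
If $R\le2^v$, one family of valuations suffices. Otherwise pass to a minimal
subskeleton $S$ of capacity at least $R$, and let $d\ge1$ be its height. A
path with $d$ nodes is a proper subskeleton, so $2^{vd}<R$ by
Lemma~\ref{lem:basic}(a).

Let $x$ be a deepest node of $S$ of capacity at least $R$, and let $j<d$ be
its level. Remove the subtree $S_y$ of one child $y$ from $S_x$, and call the
rest $S'$. We have $\cp(S_y)<R$ by the choice of $x$. We have $\cp(S')<R$ by
the minimality of $S$ and Lemma~\ref{lem:basic}(a). The deletions that reduce
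$S'$ and $S_y$ are also valid inside $S_x$. So $F(S_x)$ is determined by the
pair $((S')^-,S_y^-)$, and there are at most $R^{2\eps}$ such pairs.

For each pair that arises, fix $R$ separated cells $\theta$ on the skeleton
obtained by joining its two parts. The formulae $\Diamond^j\theta$ are
separated and lie on $S$. There are at most $(\log R)/v\le R^{1/v}$ values of
$j$, which gives the bound on the list. All nodes strictly below $x$ have
capacity less than $R$, so Lemma~\ref{lem:basic}(b) puts their labels in the
required form. \qed
\end{proof}

\section{Bundle Number}\label{sec:bundle}

We now define the parameter and give the algorithm. A branch of the skeleton
can read a bit where it starts and make a demand that depends on this bit
where it ends. The bit is either one of the $v$ variables or a proposition
simulated by a sibling subtree.

\begin{definition}
A \emph{wire} in $T$ consists of
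\begin{itemize}
\item a node $t$ other than the root, its \emph{start}, and a descendant of
$t$, its \emph{end};
\item a positive integer, its \emph{slot};
\item if the slot exceeds $v$, a sibling of $t$ whose capacity is at least
the slot, its \emph{partner}.
\end{itemize}
A set of wires is \emph{independent} if their ends lie on one level, their
starts and partners are all distinct and form an antichain, and wires that
start on the same level have different slots. A \emph{bundle of order $k$} is
an independent set of $k$ wires whose ends have capacity at least $k$. The
\emph{bundle number} $\bn_v(T)$ is the maximum of $v$ and the largest order
of a bundle.
\end{definition}

If every level of $T$ has at most $w$ nodes, then $\bn_v(T)\le\max\{v,w\}$.
If $T$ has height $d\ge1$, then $\bn_v(T)\le f_v(d-1)$, since the witnesses
of a separated family have distinct types. Thus small width and small depth
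both make the bundle number small. If $v\ge\log|T|$, every node has capacity
at least $|T|$, and the capacity conditions can be dropped.

The bundle number can be much smaller than the number of independent formulae
on a level. Attach $q\ge2$ paths with $q$ nodes each to a root, and hang from
each of these $q^2$ nodes a further path down to level $2q$. The formulae on
level $q+1$ can realize $2^{q^2}$ truth vectors. Yet an independent set has
at most $2qv$ wires without a partner and at most $2q$ with one, so
$\bn_v(T)=O(qv)$. Our algorithm therefore cannot afford to list all
realizable vectors level by level, as is done in \cite{PSV,ALM}. We do so
only for nodes of small capacity. On the others we run a tableau with
caching, a standard device \cite{DM}.

\begin{theorem}\label{thm:upper}
There is an algorithm which, given $v\ge64$ and a formula of size $n$ on a
skeleton $T$, decides its satisfiability in K in time
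$2^{O(\mu^{1+12/v}\log\mu)}n^{O(1)}$, where $\mu=\bn_v(T)$.
\end{theorem}

\begin{proof}
We describe a procedure with a threshold $R$. It is correct for every $R$,
and for $R=\mu$ it takes time $2^{O(g(\mu))}n^{O(1)}$. Interleaving the runs
for $R=1,\dots,n$ then proves the theorem.

\medskip\noindent\emph{The procedure.}
Call a node \emph{light} if its capacity is at most $R$, and \emph{heavy}
otherwise. Children of light nodes are light. We classify the nodes by
Lemma~\ref{lem:compute}. Let $E_j$ and $D_j$ be the sets of realizable truth
vectors of the formulae $\phi_b$ and $\Diamond\phi_b$ respectively, where $b$
ranges over the light nodes of level $j$. These sets have size $2^{O(g(R))}$,
and we compute them upwards as in that lemma. If the root is light, $E_0$
gives the answer. So assume that it is heavy.

A \emph{goal} on level $j$ is a pair $(e,\sigma)$, where $e\in E_j$ and
$\sigma$ is a partial map from the heavy nodes of level $j$ to $\{0,1\}$. It
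is \emph{satisfiable} if some state gives the corresponding formulae $\phi_a$
all these values. The initial goal gives the root the value 1. Below the last
level there is only the empty goal, which is satisfiable.

A \emph{move} from $(e,\sigma)$ consists of a valuation $\alpha$, a vector
$d\in D_{j+1}$, and a partial assignment $\pi$ to the letters of the heavy
children of the nodes in the domain of $\sigma$. We require two things.
\begin{itemize}
\item On the light nodes of level $j$, the values $\alpha$ and $d$ produce
$e$.
\item For each $a$ in the domain of $\sigma$, the restriction $\pi_a$ of
$\pi$ to the children of $a$ forces $B_a$ to have the value $\sigma(a)$,
given $\alpha$ and $d$, and it is inclusion-minimal with this property.
Forcing means that all Boolean completions give this value.
\end{itemize}
Let $\pi^0$ be the part of $\pi$ with value 0. The \emph{subgoals} of the
move are the goals $(e',\pi^0)$ and $(e',\pi^0\cup\{b\mapsto1\})$, where
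$e'\in E_{j+1}$, $e'\le d$ coordinatewise, and $\pi(b)=1$.

A goal is satisfiable if and only if it has a move such that
\begin{enumerate}
\item[(i)] each $b$ with $\pi(b)=1$ has value 1 in some satisfiable subgoal,
and
\item[(ii)] $d$ is the disjunction of the vectors $e'$ of the satisfiable
subgoals.
\end{enumerate}
Indeed, a state that satisfies the goal supplies $\alpha$, $d$ and a total
assignment, which we shrink to $\pi$. Its successors show that (i) and (ii)
hold. Conversely, take a new state with valuation $\alpha$ and one successor
for each satisfiable subgoal. There the diamonds have the values prescribed
by $d$ and $\pi$, so the goal holds.

The procedure generates all goals reachable from the initial one, stores each
of them once, and evaluates them from the last level upwards. For the rest of
the proof let $R=\mu$.

\medskip\noindent\emph{Counting moves.}
Any $\mu+1$ independent wires with heavy ends would form a bundle. This has
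three consequences.
\begin{enumerate}
\item[(A)] An independent set of wires with heavy ends has at most $\mu$
members.
\item[(B)] Suppose that disjoint pairs $(t,b)$ of heavy siblings together
form an antichain, and that all the nodes $t$ have heavy descendants on a
common level. Then there are at most $\mu$ pairs. Otherwise we could give
$\mu+1$ of them the slots $1,\dots,\mu+1$, with $b$ as partner where needed.
\item[(C)] On each level at most $3\mu$ heavy nodes have a heavy sibling.
This follows from (B), since $r\ge2$ siblings contain at least $r/3$ disjoint
pairs.
\end{enumerate}
We also need a consequence of minimality.
\begin{enumerate}
\item[(D)] Suppose we know $\sigma(a)$, $\alpha$, the values of $d$ on the
light children of $a$, and the restriction of $\pi_a$ to all heavy children
but one, say $t$. Then $\pi_a$ is determined.
\end{enumerate}
If the known values already force the value $\sigma(a)$, then $\pi(t)$ is
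undefined by minimality. If they do not, then at most one value of $\pi(t)$
can force it. This proves (D).

By (C) and (D), a goal has at most $2^v|D_{j+1}|\,3^{3\mu}$ moves. Forcing
and minimality can be tested exhaustively in time $2^{O(\mu)}n^{O(1)}$. As
$v\le\mu$, it remains to show that only $2^{O(g(\mu))}$ maps $\sigma$ occur
in the reachable goals of any one level $i\ge1$.

\medskip\noindent\emph{The structure above level $i$.}
Let $\ell=\lceil(\mu+1)/v\rceil$ and $i_0=\max\{0,i-\ell\}$. Let $A$ be the
forest formed by the ancestors, on levels $i_0,\dots,i$, of the heavy nodes
of level $i$. All its nodes are heavy, and all its leaves lie on level $i$.

The forest has at most $\mu$ roots. This is clear if $i_0=0$. Otherwise
$\mu+1$ roots would give $\mu+1$ disjoint paths from level $i-\ell$ to level
$i$. Since $v\ell\ge\mu+1$, we could choose a start on each path, with at
most $v$ starts on each level. These wires need no partners, and they
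contradict (A). By (C), every level of $A$ now has at most $\mu+3\mu\ell$
nodes.

The \emph{leg} of a leaf $x$ of $A$ is the path of those nodes of $A$ that
have $x$ as their only descendant leaf in $A$. The nodes of $A$ that lie on
no leg form the \emph{trunk}. We mark $O(\mu)$ legs in three rounds.

In the first round we mark the legs that contain a root of $A$. There are at
most $\mu$ of them.

In the second round we mark each remaining leg on which some node has a heavy
sibling outside the trunk. To count these legs, choose the highest such node
on each, and group the chosen nodes by parent. A group of size $r\ge2$
contains at least $r/3$ disjoint pairs. In a group $\{t\}$, pair $t$ with a
heavy sibling $b$ outside the trunk. This $b$ is not in $A$, for otherwise it
would be the top of another leg and would belong to the group. The pairs form
an antichain. Indeed, nodes on different legs are incomparable, such a node
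$b$ has no descendant in $A$, and $b$ has the same proper ancestors as its
$t$. By (B), at most $3\mu$ legs are marked in this round.

Each leaf of the trunk is the parent of at least two legs marked in the
second round. The trunk is therefore covered by at most $3\mu$ paths that
descend from roots of $A$.

Nodes on different unmarked legs now have different parents. For the third
round, set a counter $k_j=0$ for each level $j$ with $i_0<j\le i$. Repeat the
following step for as long as possible. Find an unmarked leg with a node $t$,
on some level $j$, that has a light sibling $b$ with $\cp(b)>k_j$. Increase
$k_j$ by one and mark the leg. Create a wire from $t$ to the leaf of the leg,
with slot $k_j$, and with partner $b$ if $k_j>v$. The antichain argument
above shows that these wires are independent. So $\sum_jk_j\le\mu$ by (A).

In the end at most $5\mu$ legs are marked. If $t$ lies on level $j$ of an
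unmarked leg, then every sibling of $t$ is either in the trunk, or light and
of capacity at most $k_j$.

\medskip\noindent\emph{Counting goals.}
Fix a sequence of moves and subgoals that leads from the initial goal to a
goal $(e,\sigma)$ on level $i$. Call a heavy node \emph{active} if the goal
on its level gives it a value. The parent of an active node is active, and on
each level at most one active node has the value 1. We record the following
information.
\begin{enumerate}
\item The valuations of the moves from levels $i_0,\dots,i-1$. This takes at
most $v\ell\le2\mu$ bits.
\item On each level of $A$, the node of $A$ with value 1, if there is one.
This takes $O(\mu\log\mu)$ bits.
\item For each of the paths that cover the trunk, the length of its active
initial segment. If this segment is nonempty and proper, we also record
whether the assignment $\pi$ of the relevant move gave the next node the
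value 1. This takes $O(\mu\log\mu)$ bits.
\item The restriction of $\sigma$ to the leaves of the marked legs. This
takes $O(\mu)$ bits.
\item For $i_0<j\le i$, the restriction of the chosen vector $d\in D_j$ to
the light siblings of nodes on unmarked legs. By Lemma~\ref{lem:vectors},
there are at most $\prod_j2^{7g(k_j)}\le2^{7g(\mu)}$ possibilities in all.
\end{enumerate}

We claim that the record determines $\sigma$. Items 2 and 3 tell us which
trunk nodes are active and what their values are. They also give $\pi$ on
every trunk child of an active trunk node. If that child is active, $\pi$
agrees with its value. If it is not, $\pi$ is 1 or undefined there, as
recorded.

Now descend along an unmarked leg, starting from the parent of its top node.
This parent lies in the trunk. Suppose that we know whether $a$ is active and
with which value, and let $t$ be its child on the leg. If $a$ is inactive, so
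is $t$. Otherwise, all other heavy children of $a$ are in the trunk, and its
light children are covered by item 5. By item 1 and (D) we know $\pi(t)$. If
$\pi(t)=0$, then $t$ is active with value 0. If $\pi(t)$ is undefined, then
$t$ is inactive. If $\pi(t)=1$, then item 2 says whether $t$ is active with
value 1 or inactive.

In this way we find $\sigma$ at the leaf of every unmarked leg, and item 4
gives the rest. There are $2^{O(g(\mu))}$ records, which completes the proof.
\qed
\end{proof}

\section{A Lower Bound for Every Skeleton}\label{sec:lower}

We turn to the converse: every large bundle can hold a large instance of
3-SAT. Put $\eta=13/v$, and suppose that $T$ has a bundle of order $k>v$ with
its ends on level $i$. We first prepare the bundle, in a way that does not
depend on the instance.

Call an assignment to $p_1,p_2,p_3$ a \emph{tag}, and fix five different tags
$\gamma,\tau,\alpha_1,\alpha_2,\alpha_3$. Among any $R$ separated formulae,
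at least $R/8$ have witnesses with the same tag. Substitute this tag into
their root labels. The resulting formulae lie on the same skeletons and are
still separated, and their witnesses can now be given any tags we like. We
call them \emph{tag-free}.

By Lemma~\ref{lem:common}, there are at least $k^{1-\eta}$ wires whose ends
carry one common family of $k$ separated formulae. We discard the other wires
and extract from this family at least $k/8$ tag-free formulae
$\nu_1,\nu_2,\dots$. Half of the wires, rounded down, are put in reserve.

We arrange many of the others in triples. The wires of a triple will start on
one level $j$, and the parents of their starts will all be able to evaluate
one formula, the \emph{switch} of the triple. Let $k_j$ be the number of
wires outside the reserve that start on level $j$. Call the level
\emph{crowded} if $k_j\ge2v$.

\begin{itemize}
\item Suppose that at least half of these wires start on crowded levels. On
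such a level put $R_j=\lceil k_j/2\rceil\ge64$. At least $R_j$ wires have
slots greater than $k_j/2\ge v$, so they have partners of capacity at least
$R_j$. By Lemma~\ref{lem:common}, at least $R_j^{1-\eta}\ge16$ of these
partners carry a common separated family of size $R_j$. Form
$\lfloor R_j^{1-\eta}/8\rfloor$ triples from their wires. Give each triple
its own tag-free formula $\theta$ from that family. Its switch is
$\Diamond(\tau\land\theta)$, which is evaluated through the partners. Since
$\sum_jR_j^{1-\eta}\ge(\sum_jR_j)^{1-\eta}$, we obtain $\Omega(k^{1-2\eta})$
triples.

\item Otherwise we use the levels that are not crowded, and we forget the
partners. Keep $\min\{k_j,v-3\}\ge k_j/3$ wires on each such level, and give
them different variables among $p_4,\dots,p_v$. Sort the kept wires by the
level of their starts, and cut the list into triples. In each triple, move
the first two starts down their wires to the level of the third. The switch
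is the variable of the third wire. For $k$ above an absolute constant, we
obtain $\Omega(k^{1-\eta})$ triples.
\end{itemize}

In both cases the starts and partners in use still form an antichain. The
switches of the triples on one level are either different variables, or they
come from different members of one separated family.

Now let $\psi$ be a 3-CNF formula with $m$ clauses. Replace the occurrences
of each variable by separate copies, joined by a cycle of implications. After
this $\psi$ has $O(m)$ variables and clauses, each clause has at most three
literals, and each variable occurs at most three times. Suppose that
$1\le m\le\delta k^{1-2\eta}$ for a small enough absolute constant $\delta$.
Then we can give each variable a triple, with one wire for each occurrence.
We can also give each clause $C$ a reserve wire and its own formula $\nu_C$.
One more reserve wire is called the \emph{spine}. For a literal $\lambda$,
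let $\lambda^*$ be the switch of its variable, negated if $\lambda$ is
negative.

Write $\Box_\gamma\chi$ for $\Box(\gamma\to\chi)$ and $\Diamond_\gamma\chi$
for $\Diamond(\gamma\land\chi)$. Each wire in use, with its start on level
$j$, contributes one conjunct to the parent of its start.

\begin{itemize}
\item The wire of the $r$-th literal $\lambda$ of a clause $C$ contributes
\[ \lambda^*\lor\Box_\gamma^{\,i-j}\,\Box\neg(\alpha_r\land\nu_C). \]
\item The wire of a clause $C$ contributes
\[ \Box_\gamma^{\,i-j}\,\Diamond\Bigl(\nu_C\land
   \bigvee_{r\le|C|}\alpha_r\Bigr). \]
\item The spine contributes $\Diamond_\gamma^{\,i-j}\top$.
\end{itemize}

The modal operators displayed here are placed on the path from the start to
the end of the wire. The formula $\nu_C$ is placed on the subtree of the end.

Call the proper ancestors of the starts in use \emph{connectors}. The formula
of a connector is the conjunction of the contributions it receives and of one
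conjunct for each child $b$ that is a connector. That conjunct is
$\Diamond_\gamma\phi_b$ if $b$ is an ancestor of the start of the spine, and
$\Box_\gamma\phi_b$ otherwise. Unused nodes are ignored. By the antichain
condition no node has two roles. So we have defined a formula $\phi$ on $T$,
and by Lemma~\ref{lem:common} its size is $(|T|+v)^{O(1)}$.

\begin{lemma}\label{lem:reduction}
The formula $\phi$ is satisfiable in K if and only if $\psi$ is satisfiable.
\end{lemma}

\begin{proof}
Let $w_0\models\phi$. The operators $\Diamond_\gamma$ on the way to the spine
and along it give a path of states $w_0,\dots,w_{i-1}$, in which every state
after the first has tag $\gamma$. By induction on $j$, the state $w_j$
satisfies the formula of every connector on level $j$. For a connector above
the spine this holds by the choice of $w_j$. For the others it follows from
the conjunct $\Box_\gamma\phi_b$ of the parent.

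If the triple of a variable starts on level $j$, give the variable the value
of its switch at $w_{j-1}$. Let $C$ be a clause. The contribution of its wire
gives a successor of $w_{i-1}$ that satisfies $\nu_C\land\alpha_r$ for some
$r\le|C|$. In the contribution of the $r$-th literal of $C$, the second
disjunct then fails. Hence this literal is true, and $\psi$ is satisfied.

Conversely, take a satisfying assignment of $\psi$ and a path of new states
$w_0,\dots,w_{i-1}$, all with tag $\gamma$. Consider a variable whose triple
starts on level $j$. If its switch is one of $p_4,\dots,p_v$, give that
letter the value of the variable at $w_{j-1}$. If its switch is
$\Diamond(\tau\land\theta)$ and the variable is true, add the witness of
$\theta$, with tag $\tau$, as a successor of $w_{j-1}$. Finally, choose a
true literal in each clause $C$, say the $r$-th. Add the witness of $\nu_C$,
with tag $\alpha_r$, as a successor of $w_{i-1}$.

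By separation and the choice of tags, every switch has the value of its
variable. None of the added successors has tag $\gamma$, so $\Box_\gamma$ and
$\Diamond_\gamma$ simply step along the path. The contributions of the
clauses and of the spine therefore hold. A successor of $w_{i-1}$ satisfies
$\alpha_r\land\nu_C$ only if the $r$-th literal of $C$ was chosen, and then
that literal is true. So the contributions of the literals hold as well. By
induction from the deepest connectors upwards, $w_0\models\phi$. \qed
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $\delta>0$ such that the following holds for
every skeleton $T$ and every $v\ge64$, with $\mu=\bn_v(T)$. Every 3-CNF
formula with at most $\delta\mu^{1-26/v}$ clauses can be transformed into an
equisatisfiable formula on $T$ with at most $v$ variables. The transformation
takes time $(|T|+v)^{O(1)}$, given advice of that length which depends only
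on $T$ and $v$.
\end{theorem}

\begin{proof}
If $\mu=v$ and $\delta\le1/3$, the instance has at most $v$ variables and can
serve as the label of the root. Otherwise we apply the construction above
with $k=\mu$, and use Lemma~\ref{lem:reduction}. The advice lists the
prepared wires and the labellings of the separated formulae. \qed
\end{proof}

By the \emph{non-uniform ETH} we mean the following circuit version of the
hypothesis of \cite{IPZ}. There is $c>0$ such that, for all sufficiently
large $m$, every Boolean circuit that decides 3-SAT on instances with $m$
clauses has size at least $2^{cm}$.

\begin{corollary}\label{cor:best}
Assume the non-uniform ETH, and let $\mathcal C$ be any class of pairs
$(T,v)$ with $v\ge64$.
\begin{enumerate}
\item[(a)] Suppose that satisfiability on $\mathcal C$ can be decided in time
$2^{\kappa(T,v)}n^{O(1)}$, for an arbitrary function $\kappa\ge0$. Then on
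$\mathcal C$ we have
\[ \bn_v(T)^{1-26/v}=O\bigl(\kappa(T,v)+\log(|T|+v)\bigr), \]
and the algorithm of Theorem~\ref{thm:upper} takes time
$2^{O(K^{1+64/v}\log K)}$, where $K=\kappa(T,v)+\log n$.
\item[(b)] Satisfiability on $\mathcal C$ can be decided in time
$2^{(\log n)^{O(1)}}$ if and only if $\bn_v(T)\le(\log(|T|+v))^{O(1)}$ on
$\mathcal C$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Fix $(T,v)\in\mathcal C$, and let $\mu=\bn_v(T)$ and
$m=\lfloor\delta\mu^{1-26/v}\rfloor$. Compose the reduction of
Theorem~\ref{thm:lower} with the assumed algorithm, and hard-wire the advice.
This gives a circuit of size $2^{O(\kappa(T,v))}(|T|+v)^{O(1)}$ for 3-SAT
with $m$ clauses. Hence $m=O(\kappa(T,v)+\log(|T|+v))$. The running time
follows because $(1+12/v)/(1-26/v)\le1+64/v$ for $v\ge64$.

(b) One direction is Theorem~\ref{thm:upper}. For the other, the same
composition gives circuits of size quasi-polynomial in $|T|+v$. So $m$ is
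polylogarithmic in $|T|+v$, and so is $\mu$, because $1-26/v>1/2$. \qed
\end{proof}

These lower bounds do not come from the succinctness of labels that mention a
child repeatedly. Such labels occur only inside the formulae of
Lemma~\ref{lem:common}, where they span at most $\log\mu$ levels and mention
each child at most $\mu$ times. Writing out the repetitions multiplies the
length by $2^{O(\log^2\mu)}$, and the proof above absorbs this factor.

Finally, if $v\ge\log|T|$ then $\mu\le2^v$, so $\mu^{1/v}\le2$. In this case
the algorithm takes time $2^{O(\mu\log\mu)}n^{O(1)}$, and the reduction
accepts $\Omega(\mu)$ clauses.

\section{Conclusions and Open Problems}

With at least 64 variables and under the non-uniform ETH, the bundle number
determines the exponent of satisfiability in K on every skeleton, up to a
power $1+O(1/v)$ and logarithmic terms. For restrictions on the skeleton,
this gives the complexity map proposed in \cite{ALM}. Bounded depth and
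narrow levels turn out to be two ways of excluding the same obstruction.
Negating a formula does not change its skeleton, so all the results also hold
for validity.

Several questions remain. We do not know whether the loss of $O(1/v)$ in the
power is necessary, or what the right exponent is for very few variables. It
would be natural to look for a similar theorem in which subformulae may be
shared between branches, or in which the skeleton also fixes the connectives
and the choice between $\Box$ and $\Diamond$. Such theorems would cover modal
width and diamond dimension in full. Lastly, our algorithm relies on the fact
that in K different levels of a formula can be evaluated at different states.
This fails in T and S4, where a different parameter may be needed.

\end{document}
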